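\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{claim}[theorem]{Claim}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\I}{\mathbf{1}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Reg}{\textsc{Regret}}

\begin{document}
\title{Reinforcement Learning in Metric Spaces\\ without a Lipschitz Optimum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Q-learning on a net [Song, Sun'19] has regret $\widetilde O(K^{(d+1)/(d+2)})$ over $K$ episodes in a state-action space of covering dimension $d$, provided that the optimal Q function is Lipschitz. We allow an arbitrary Markov Decision Process (MDP), and ask the learner to compete with any policy whose \emph{own} Q function is Lipschitz. For every $d\ge1$, with adversarial initial states, we show that the minimax regret is $K^{(d+2)/(d+3)\pm o(1)}$: giving up optimality of the comparator costs exactly one dimension. More precisely, if changing one action improves the comparator by at most $\sigma$, the minimax regret is $K^{(d+1)/(d+2)}+\sigma^{1/(d+3)}K^{(d+2)/(d+3)}$, up to $K^{o(1)}$ and a polynomial in the horizon. One model-free algorithm attains this rate for all $\sigma$ at once. The lower bound also holds on Euclidean cubes with at least two state coordinates and horizon three.
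\end{abstract}

\section{Introduction}

Reinforcement Learning (RL) in a continuous space needs some regularity. Early work imposed it on the rewards and transitions \cite{kkl03,or12}. Song and Sun \cite{ss19} observed that optimistic Q-learning \cite{jabj18} needs only the optimal Q function $Q^*$ to be Lipschitz. Samples in one cell of a net may follow unrelated transition laws, but the analysis applies concentration to a single fixed value function, and for that function the samples nearly agree. They obtain regret $\widetilde O(K^{(d+1)/(d+2)})$, the rate of Lipschitz bandits. Adaptive partitions were studied under the same assumption in \cite{sby19,ck20}.

This assumption still concerns the best possible behavior. A narrow shortcut can make $Q^*$ discontinuous, and unstable dynamics can make competing with the optimal policy exponentially hard in the horizon \cite{mmpr24}. Such a system may nevertheless have a good policy whose values vary slowly, for instance a stabilizing controller. Existing analyses treat the distance from $Q^*$ to the function class as a misspecification error and pay for it in every episode \cite{dvz19}. They do not show that the learner ever catches up with that policy.

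In this work, we determine the cost of competing with \emph{any policy $\pi$ whose own Q function is Lipschitz}, in an arbitrary MDP. A benchmark of this kind was used by Weisz et al.\ \cite{waj21} for planning with linear features and a simulator. It lies between realizability of $Q^*$ and fully agnostic RL, which can need exponentially many episodes in the horizon \cite{jlr23}. We give an algorithm, \emph{Multi-net Q-learning} (\textsc{MnQl}), and a lower bound that matches it up to $K^{o(1)}$ for every $d\ge1$ and every fixed horizon $H\ge2$. The exponent is $(d+2)/(d+3)$, and the bandit rate returns as $\pi$ approaches optimality.

The closest earlier results concern tabular games against an unobserved opponent, where the observed returns can also exceed the benchmark values. Tian et al.\ \cite{twys21} obtained regret $\widetilde O(K^{2/3})$ by forgetting old samples quickly. Liu et al.\ first adapted to the opponent's non-stationarity \cite{llzr26}, and then reached $\widetilde O(H^{3/2}S\sqrt{AK})$ with $S$ states and $A$ actions \cite{llrz26}. Our worst-case upper bound is the one suggested by combining fast forgetting with the nets of \cite{ss19}. In view of \cite{llrz26}, one might expect its loss in the exponent to be avoidable. Our main contribution is to prove that it is not.

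The lower bound starts from an idea for sleeping bandits \cite{kns10}: hide a good arm, remove it, and hide another among the same arms. Lipschitz continuity obstructs this, because long runs of consecutive good arms must be close together, and finding one gives away the next. We overcome the obstruction with a multi-scale walk whose past does not reveal its position, together with decoys that are withdrawn before the learner can exploit them. We know of no earlier lower bound for this problem beyond the bandit rate.

\section{Preliminaries}

An episodic MDP has states $\cS$, actions $\cA$, horizon $H$, unknown transition kernels $\P_h(\cdot|x,a)$, and unknown rewards $r_h(x,a)\in[0,1]$. A policy is a sequence of maps $\pi_h:\cS\to\cA$. Its values are defined by $V^\pi_{H+1}=0$ and
\[
Q_h^\pi(x,a)=r_h(x,a)+[\P_hV^\pi_{h+1}](x,a),\qquad V_h^\pi(x)=Q_h^\pi(x,\pi_h(x)),
\]
where $[\P_hV](x,a)=\E_{x'\sim\P_h(\cdot|x,a)}V(x')$. All maps, including greedy selections, are taken to be measurable. The learner knows a metric $D$ on $\cZ=\cS\times\cA$. An $\epsilon$-net is a subset of $\cZ$ that has a point within distance $\epsilon$ of every point of $\cZ$. Our only assumption concerns the metric.

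\begin{assumption}[Covering dimension]\label{as:dim}
The space $(\cZ,D)$ has diameter at most $1$, and for every $\epsilon\in(0,1]$ it has an $\epsilon$-net of size at most $C_0\epsilon^{-d}$.
\end{assumption}

\begin{definition}
A policy $\pi$ is \emph{value-Lipschitz} if $|Q_h^\pi(z)-Q_h^\pi(z')|\le D(z,z')$ for all $h,z,z'$. Its \emph{slack} is
\[
\sigma(\pi)=\sup_{h,x,a}\big(Q_h^\pi(x,a)-V_h^\pi(x)\big).
\]
\end{definition}

The maps $\pi_h$ need not be continuous. A value-Lipschitz policy has $\sigma(\pi)\in[0,1]$. The case $\sigma(\pi)=0$ means that $\pi$ is optimal everywhere, which is the setting of \cite{ss19}. A known Lipschitz constant $L>1$ is handled by dividing the rewards by $L$. The following standard fact (cf.\ \cite{rl10}) gives comparators whose Lipschitz constant does not grow with $H$, even when the uncontrolled dynamics expand distances.

\begin{proposition}\label{prop:stable}
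Let $\cS$ carry a metric, with Wasserstein distance $W_1$. Suppose that, on $\cZ$, each $r_h$ is $1$-Lipschitz and each $\P_h$ is $\beta$-Lipschitz in $W_1$. Suppose also that $x\mapsto r_h(x,\pi_h(x))$ is $1$-Lipschitz and $x\mapsto\P_h(\cdot|x,\pi_h(x))$ is $\tau$-Lipschitz, with $\tau<1$. Then each $Q_h^\pi$ is $(1+\beta/(1-\tau))$-Lipschitz.
\end{proposition}

The short proof is in Appendix~\ref{app:stable}. In episode $k$, an adversary who has seen the earlier episodes chooses the initial state $x_1^k$, and the learner runs a policy $\pi_k$. The regret against $\pi$ is
\[
\Reg_\pi(K)=\sum_{k=1}^K\big(V_1^\pi(x_1^k)-V_1^{\pi_k}(x_1^k)\big).
\]
Its terms can be negative. We use the following standard concentration bound.

\begin{lemma}[Azuma-Hoeffding inequality]\label{lem:azuma}
Let $(X_k)$ be martingale differences with $|X_k|\le1$. Let $\chi_k\in\{0,1\}$ be predictable, with $\sum_k\chi_k\le\ell$. Then $\Pr[|\sum_k\chi_kX_k|\ge u]\le2\exp(-u^2/(2\ell))$ for all $u>0$.
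\end{lemma}

{\bf Notations.} We write $[n]=\{1,\dots,n\}$, and $\I[\cdot]$ for an indicator. The pair visited at step $h$ of episode $k$ is $z_h^k=(x_h^k,a_h^k)$. The symbol $\widetilde O$ hides logarithms, and $\asymp$ means equality up to factors that depend only on $d$.

\section{Algorithm}

Fix a failure probability $p\in(0,1)$, and set
\[
I=\Big\lfloor\frac{\log_2K}{d+2}\Big\rfloor,\qquad
\gamma=\Big\lceil2\log\frac{4HK(I+1)}p\Big\rceil,\qquad
\epsilon_i=2^{-i},\qquad \ell_i=\gamma4^i\qquad(0\le i\le I).
\]
Let $\N_i$ be an $\epsilon_i$-net as in Assumption~\ref{as:dim}, and let $\phi_i$ send each pair to a nearest point of $\N_i$. The sets $\phi_i^{-1}(c)$ are the \emph{cells} at scale $i$. Algorithm~\ref{alg:main} keeps a table $Q_{h,i}$ on each net, and acts on the smallest estimate:
\begin{equation}\label{eq:QV}
Q_h(z)=\min\Big\{H,\ \min_{0\le i\le I}Q_{h,i}(\phi_i(z))\Big\},\qquad V_h(x)=\max_aQ_h(x,a),\qquad V_{H+1}=0.
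\end{equation}
The maximum is attained because $Q_h$ takes finitely many values.

\begin{algorithm}[ht]
\caption{Multi-net Q-learning (\textsc{MnQl})}\label{alg:main}
\begin{algorithmic}[1]
\State $Q_{h,i}(c)\gets H$, $n_{h,i}(c)\gets0$, $s_{h,i}(c)\gets0$ for all $h$, $i$ and $c\in\N_i$
\For{episode $k=1\to K$}
 \State {\bf Receive} $x_1$
 \For{step $h=1\to H$}
  \State {\bf Take} $a_h\in\arg\max_aQ_h(x_h,a)$, and {\bf receive} $r_h(x_h,a_h)$ and $x_{h+1}$
  \For{scale $i=0\to I$}
   \State $c\gets\phi_i(x_h,a_h)$, \quad $n_{h,i}(c)\gets n_{h,i}(c)+1$
   \State $s_{h,i}(c)\gets s_{h,i}(c)+r_h(x_h,a_h)+V_{h+1}(x_{h+1})$
   \If{$n_{h,i}(c)=\ell_i$}
    \State $Q_{h,i}(c)\gets s_{h,i}(c)/\ell_i+3\epsilon_i$ \label{line:update}
    \State $n_{h,i}(c)\gets0$, \quad $s_{h,i}(c)\gets0$
   \EndIf
  \EndFor
 \EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

The visits to a cell are thus cut into consecutive \emph{blocks} of $\ell_i$ episodes, and an entry remembers only its last complete block. Updates by blocks appear in \cite{zzj20}. Here the block length is tied to the radius of the net and never grows. Coarse tables follow changing targets quickly, and fine tables are accurate when the targets are stable. Since every table will be optimistic, their minimum is optimistic too, and the choice of scale can be left to the analysis.

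The algorithm knows neither $\pi$ nor $\sigma(\pi)$. It stores $\widetilde O(C_0HK^{d/(d+2)})$ numbers and builds no transition model. Like the algorithm of \cite{ss19}, it needs nearest-neighbor queries and maximization of the current estimate over actions.

\section{Analysis}

We state both bounds first.

\begin{theorem}[upper bound]\label{thm:upper}
Under Assumption~\ref{as:dim}, fix any MDP and any value-Lipschitz policy $\pi$. Let $\sigma=\sigma(\pi)$ and $M=C_0\gamma$. With probability at least $1-p$, \textsc{MnQl} satisfies
\[
\Reg_\pi(K)\le O\Big(H^{1+\frac1{d+1}}M^{\frac1{d+2}}K^{\frac{d+1}{d+2}}+H(H\sigma M)^{\frac1{d+3}}K^{\frac{d+2}{d+3}}\Big),
\]
where the hidden constant is absolute.
\end{theorem}

\begin{theorem}[lower bound]\label{thm:lower}
For every real $d\ge1$ there are $c,C>0$ such that the following statements hold whenever $CK^{-1/(d+2)}\le\sigma\le1$.
\begin{enumerate}
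\item[(a)] There is a space satisfying Assumption~\ref{as:dim} with $C_0=76$ that has the following property. For every $H\ge2$ and every randomized learner, there are an MDP, a value-Lipschitz policy $\pi$ with $\sigma(\pi)\le\sigma$, and an adversary such that
\[
\E\,\Reg_\pi(K)\ge c\,2^{-8\sqrt{\log_2K}}\,\sigma^{\frac1{d+3}}K^{\frac{d+2}{d+3}}.
\]
\item[(b)] For $H\ge3$, the same bound holds on $\cS=[0,1]^{d_S}$ and $\cA=[0,1]^{d_A}$ with the sup metric, whenever $d_S\ge2$, $d_A\ge1$ and $d=d_S+d_A$.
\item[(c)] If also $\sigma\le K^{-1/(d^2+4d+2)}$, then (a) holds without the factor $2^{-8\sqrt{\log_2K}}$, and with initial states that are fixed in advance.
\end{enumerate}
\end{theorem}

For fixed $H$, the second term of Theorem~\ref{thm:upper} dominates, up to logarithms, in the range of Theorem~\ref{thm:lower}. Below that range the first term dominates. It is matched already at $\sigma=0$ by the $\Omega(K^{(d+1)/(d+2)})$ bound for Lipschitz contextual bandits \cite{s14}, since a Bernoulli reward can be produced by one transition. Hence the two theorems determine the minimax rate for all $\sigma\in[0,1]$, up to $K^{o(1)}$. Part (c) shows that the bandit rate is impossible even against an oblivious adversary. It gives the exponent $1-\frac{d+1}{d^2+4d+2}$, which exceeds $\frac{d+1}{d+2}$.

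We prepare the proof of Theorem~\ref{thm:upper} with three lemmas. Let $Q_h^k$ and $V_h^k$ be the functions \eqref{eq:QV} at the start of episode $k$. Then $\pi_k$ is greedy for $Q^k$, and the target recorded at step $h$ uses $V_{h+1}^k$. Define
\[
\Delta_h^k=(Q_h^k-Q_h^\pi)(z_h^k),\qquad\Gamma_h^k=(V_h^k-V_h^\pi)(x_h^k),\qquad\Delta_{H+1}^k=\Gamma_{H+1}^k=0.
\]
Because $a_h^k$ is greedy,
\begin{equation}\label{eq:adv}
\Gamma_h^k-\Delta_h^k=Q_h^\pi(z_h^k)-V_h^\pi(x_h^k)\in[-1,\sigma].
\end{equation}
The first lemma is where the idea of \cite{ss19} enters. Its proof, in Appendix~\ref{app:block}, applies concentration only to $V^\pi$.

\begin{lemma}\label{lem:block}
With probability at least $1-p/2$, the following holds for every step $h$, every scale $i$, and every complete block $\mathcal B$. If $\widehat Q$ is the entry computed from $\mathcal B$ in Line~\ref{line:update}, then for every $z$ in the cell of $\mathcal B$,
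\begin{equation}\label{eq:block}
0\le\widehat Q-Q_h^\pi(z)-\frac1{\ell_i}\sum_{k\in\mathcal B}\Gamma_{h+1}^k\le6\epsilon_i.
\end{equation}
On this event, $\Gamma_h^k\ge0$ and $0\le\Delta_h^k\le H$ for all $h,k$.
\end{lemma}

We work on this event from now on. For real $m\ge0$, the largest error that $m$ episodes can carry is
\[
F_h(m)=\max\Big\{\sum_ku_k\Delta_h^k:\ u\in[0,1]^K,\ \sum_ku_k\le m\Big\},\qquad F(m)=\max_hF_h(m).
\]
Put $m_i=M\epsilon_i^{-(d+2)}$, so that $|\N_i|\ell_i\le m_i$. The next lemma passes errors to the following step without increasing their weights. It is proved in Appendix~\ref{app:transfer}.

\begin{lemma}\label{lem:transfer}
For all $h$, $i$ and $u\in[0,1]^K$, there is $w\in[0,1]^K$ with $\sum_kw_k\le\sum_ku_k$ such that
\[
\sum_ku_k\Delta_h^k\le F(m_i)+\sum_kw_k\Gamma_{h+1}^k+6\epsilon_i\sum_ku_k.
\]
\end{lemma}

The term $F(m_i)$ accounts for the first block of each cell. During those visits the coarser tables control the error. This gives the following bound, proved in Appendix~\ref{app:F}.

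\begin{lemma}\label{lem:F}
Let $\kappa$ be the smallest power of two with $\kappa^{d+1}\ge2H$. For $0\le i\le I$,
\[
F(m_i)\le(2H\sigma+12H\kappa\epsilon_i)\,m_i.
\]
\end{lemma}

\subsection{Regret Analysis}

Let $G_k=\sum_h(\Delta_h^k-\Gamma_h^k)$. By \eqref{eq:adv}, $|G_k|\le H$. By the performance difference identity \cite{kl02}, which follows by telescoping the Bellman equation of $\pi$, the expectation of $G_k$ given the past and $x_1^k$ is $V_1^\pi(x_1^k)-V_1^{\pi_k}(x_1^k)$. Lemma~\ref{lem:azuma} therefore gives, with probability at least $1-p/2$,
\[
\Reg_\pi(K)\le\sum_kG_k+2H\sqrt{K\gamma}.
\]
Since $\Gamma_1^k\ge0$ and $\Gamma_{H+1}^k=0$, we have $G_k\le\sum_h(\Delta_h^k-\Gamma_{h+1}^k)$. Apply Lemma~\ref{lem:transfer} with $u\equiv1$, use $w_k\Gamma_{h+1}^k\le\Gamma_{h+1}^k$, and then apply Lemma~\ref{lem:F}. For every scale $i$, this yields
\begin{equation}\label{eq:sum}
\sum_kG_k\le HF(m_i)+6HK\epsilon_i\le2H^2\sigma M\epsilon_i^{-(d+2)}+12H^2\kappa M\epsilon_i^{-(d+1)}+6HK\epsilon_i.
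\end{equation}
Let
\[
\epsilon_*=\max\big\{(H\sigma M/K)^{1/(d+3)},\ (H\kappa M/K)^{1/(d+2)}\big\}.
\]
If $\epsilon_*>1$, the regret is at most $HK\le HK\epsilon_*$. Otherwise, since $\epsilon_*\ge K^{-1/(d+2)}$, some $i\le I$ satisfies $\epsilon_*\le\epsilon_i<2\epsilon_*$. For this $i$, the right side of \eqref{eq:sum} is at most $20HK\epsilon_i\le40HK\epsilon_*$. Also $\gamma/K\le\epsilon_*^{d+2}\le\epsilon_*^2$. Hence $\Reg_\pi(K)\le42HK\epsilon_*$ in both cases. Substituting $\kappa\le4H^{1/(d+1)}$ proves Theorem~\ref{thm:upper}.

\subsection{Lower Bound Analysis}

A Lipschitz bandit with gap $\delta$ takes about $\delta^{-(d+2)}$ episodes to solve. We make the learner pay this cost in each of about $\sigma/\delta$ \emph{rounds}, lowering all payoffs by $\delta$ between rounds. In round $j$ the comparator plays at a location $g_j$. The learner must be unable to predict $g_j$, and must be kept away from the earlier locations, where $Q^\pi$ is higher. The next lemma, proved in Appendix~\ref{app:walk}, does both.

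\begin{lemma}[hidden walk]\label{lem:walk}
Let $t\ge1$ be an integer, $R=2^{t^2}$ and $U=8^tR$. There are random sets $O_0,\dots,O_{R-1}\subseteq\{0,\dots,U\}$ and random points $g_j\in O_j$ such that:
\begin{enumerate}
\item[(i)] each $|O_j|$ is deterministic and lies in $[R,U]$;
\item[(ii)] given $O_0,\dots,O_j$, the point $g_j$ is uniform on $O_j$;
\item[(iii)] $|g-g_{j'}|\ge j-j'+1$ whenever $j'<j$ and $g\in O_j$.
\end{enumerate}
\end{lemma}

We also need the usual estimate for bandits \cite{acfs02}. Appendix~\ref{app:bandit} verifies the constants.

\begin{lemma}\label{lem:bandit}
Among $n\ge16$ Bernoulli arms, a uniformly random one has mean $\lambda+\delta$ and the others have mean $\lambda$, where both means lie in $[1/4,3/4]$. A player makes at most $m\le n/(1024\delta^2)$ pulls and has no other information about the special arm. Then the expected number of pulls of that arm is at most $m/8$.
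\end{lemma}

{\bf A game.} Fix $t$ and $\delta>0$ with $U\delta\le1/8$, and integers $Y\ge1$ and $n\ge16$. Let
\[
m=4\lfloor n/(4096\delta^2)\rfloor,\qquad\lambda_j=1/2-j\delta\quad(0\le j\le R).
\]
Call the elements of $\{0,\dots,U\}$ \emph{groups}. Each group has $Y$ \emph{sites}, and each site has $n$ arms. Draw the hidden walk. Independently, draw a uniform arm $\alpha^*(j,g,y)$ for every round $j$, group $g$ and site $y$.

Round $j\in\{0,\dots,R-1\}$ lasts $L_j=|O_j|Ym/4$ episodes. Each group has a counter, which is reset to zero when a round begins. A group is \emph{exhausted} when its counter equals $Ym$. It is \emph{open} if it lies in $O_j$ and is not exhausted. Its current site is its counter modulo $Y$.

In each episode, the player sees the \emph{configuration}, which consists of $j$, $O_j$ and the counters. It chooses a group $g$ and an arm $\alpha$, and observes a Bernoulli outcome. If $g$ is open and its current site is $y$, then its counter increases by one and the outcome has mean
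\[
\mu_j(g,y,\alpha)=\lambda_j+\delta\,\I[\alpha=\alpha^*(j,g,y)].
\]
We call the episode a \emph{hit} if this indicator equals one. If $g$ is not open, the mean is $\lambda_j$. The benchmark earns $\lambda_j+\delta\,\I[g_j\text{ is open}]$. After $K'=\sum_jL_j$ episodes we keep $j=R-1$ and set all counters to $Ym$, so that further episodes add no regret.

\begin{claim}[regret in the game]\label{cl:game}
Every player has expected regret at least $\delta K'/4$.
\end{claim}
\begin{proof}
The play through round $j$ depends on the walk only through $O_0,\dots,O_j$. Hence $g_j$ remains uniform on $O_j$ given that play. At most $L_j/(Ym)=|O_j|/4$ groups become exhausted in the round. In each of its episodes, $g_j$ is therefore open with probability at least $3/4$.

Now condition on the walk, fix $g\in O_j$ and a site $y$, and condition on all hidden arms except $\alpha^*(j,g,y)$. This site is played at most $m$ times in round $j$, and only those outcomes depend on its hidden arm. By Lemma~\ref{lem:bandit} it yields at most $m/8$ hits in expectation. The round thus has at most $|O_j|Ym/8=L_j/2$ expected hits, and its expected regret is at least $\delta(3/4-1/2)L_j$.
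\end{proof}

The means $\mu_j$ change from round to round. We next fit a single slowly varying function below all of them. The points $g_j$ are distinct by (iii). Define
\begin{align*}
v(g)&=\max\Big\{\lambda_R,\ \max_{0\le j<R}\big(\lambda_j-\delta|g-g_j|\big)\Big\},\\
q(g,y,\alpha)&=v(g)+\delta\,\I[\text{for some }j,\ g=g_j\text{ and }\alpha=\alpha^*(j,g,y)].
\end{align*}
Then $|v(g)-v(g')|\le\delta|g-g'|$. Both functions take values in $(1/2+\delta\mathbb Z)\cap[\lambda_R,\lambda_0+\delta]$.

\begin{claim}[fitting the benchmark]\label{cl:q}
We have $v(g_j)=\lambda_j$ and $q(g_j,\cdot,\cdot)=\mu_j(g_j,\cdot,\cdot)$. For $g\in O_j\setminus\{g_j\}$, we have $v(g)\le\lambda_j-\delta$ and $q(g,\cdot,\cdot)\le\mu_j(g,\cdot,\cdot)$.
\end{claim}
\begin{proof}
Let $g\in O_j$. In the definition of $v(g)$, a term with index $j'<j$ is at most $\lambda_{j'}-\delta(j-j'+1)=\lambda_j-\delta$, by (iii). The terms with $j'>j$, and $\lambda_R$, are also at most $\lambda_j-\delta$. The term with index $j$ equals $\lambda_j$ if $g=g_j$, and is at most $\lambda_j-\delta$ otherwise. The statements about $q$ follow.
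\end{proof}

To make $q$ the Q function of a policy, we add a final step in which reward can be discarded. The policy $\pi$ discards exactly $\mu_j-q$, which is zero along its own trajectories. Appendix~\ref{app:realize} carries this out and proves the following lemma.

\begin{lemma}\label{lem:realize}
Suppose that $1/\delta$ is an integer and $U\delta\le1/8$. In each of the settings (a) and (b) of Theorem~\ref{thm:lower}, one can choose $Y$ and $n$ with $Yn\asymp\delta^{-d}/U$, and a random triple consisting of an MDP, a policy $\pi$ and an adversary, such that:
\begin{enumerate}
\item[(i)] the metric space is not random, and $\pi$ is always value-Lipschitz with $\sigma(\pi)\le U\delta$;
\item[(ii)] the expected regret of any learner is at least $\theta$ times that of some player of the game, where $\theta>0$ depends only on $d$.
\end{enumerate}
\end{lemma}

It remains to choose the parameters. We have $R^2Ym/4\le K'\le RUYm/4$ and $Ym\asymp\delta^{-(d+2)}/U$. Hence, for constants $c_1,C_1>0$ depending only on $d$, with $C_1\ge1$,
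\[
c_18^{-t}R\,\delta^{-(d+2)}\le K'\le C_1R\,\delta^{-(d+2)}.
\]
Let $\delta_0=(C_1\sigma/K)^{1/(d+3)}$. If $C$ is large enough, then $\sigma\ge CK^{-1/(d+2)}$ implies $\sigma\ge256\delta_0$. Choose $\delta\in[\delta_0,2\delta_0]$ with $1/\delta$ an integer. Let $t$ be the largest integer with $U=2^{t^2+3t}\le\sigma/(8\delta)$. Then $t\ge1$ and $U\delta\le\sigma/8$. Moreover $K'\le C_1\sigma\delta^{-(d+3)}\le K$.

The maximality of $t$ gives $R\ge2^{-5t-7}\sigma/\delta$, and $\sigma/\delta\le K$ gives $t\le\sqrt{\log_2K}$. By Claim~\ref{cl:game} and Lemma~\ref{lem:realize}, the expected regret is at least
\[
\frac{\theta\delta K'}4\ge\frac{\theta c_1}{2^9}\,2^{-8t}\sigma\delta^{-(d+2)}\ge c\,2^{-8\sqrt{\log_2K}}\sigma^{\frac1{d+3}}K^{\frac{d+2}{d+3}}.
\]
Some realization of the random triple attains at least this average. This proves parts (a) and (b). Part (c) uses a simpler game and is proved in Appendix~\ref{app:oblivious}.

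\section{Conclusion}

We studied RL in metric spaces when only the comparator's Q function is Lipschitz. For every $d\ge1$ the minimax exponent is $(d+2)/(d+3)$, and one model-free algorithm interpolates optimally, up to $K^{o(1)}$, between this rate and the bandit rate. We have not determined the exact dependence on $H$, the rate for $d<1$, or the rate on cubes with one state coordinate. Our lower bounds also rely on initial states that change over time. The rate for a fixed initial distribution remains open, as does the rate against an oblivious adversary when $\sigma$ is large.

\appendix
\section*{Appendix}
\section{Omitted Proofs}

\subsection{Proof of Proposition~\ref{prop:stable}}\label{app:stable}
\begin{proof}
The expectations of an $L$-Lipschitz function under two laws differ by at most $L$ times their $W_1$ distance. Hence $\mathrm{Lip}(V_h^\pi)\le1+\tau\,\mathrm{Lip}(V_{h+1}^\pi)$, which gives $\mathrm{Lip}(V_h^\pi)\le1/(1-\tau)$. In the same way, $\mathrm{Lip}(Q_h^\pi)\le1+\beta\,\mathrm{Lip}(V_{h+1}^\pi)$.
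\end{proof}

\subsection{Proof of Lemma~\ref{lem:block}}\label{app:block}
\begin{proof}
Let $\xi_h^k=V_{h+1}^\pi(x_{h+1}^k)-[\P_hV_{h+1}^\pi](z_h^k)$. It has mean zero given the history through $z_h^k$. Since $\cZ$ has diameter at most $1$, the range of $V_{h+1}^\pi$ has length at most $1$, so $|\xi_h^k|\le1$.

Fix $h$, $i$ and an episode $k_0$. Let $\chi_k$ indicate that a block at step $h$ and scale $i$ begins in episode $k_0$ and contains episode $k$. This indicator is determined by the history through $z_h^k$, and $\sum_k\chi_k\le\ell_i$. By Lemma~\ref{lem:azuma}, $|\sum_k\chi_k\xi_h^k|\le\ell_i\epsilon_i$ except with probability $2e^{-\gamma/2}$. A union bound over the $HK(I+1)$ choices has total probability at most $p/2$.

By the Bellman equation of $\pi$, the target recorded in episode $k$ is
\[
r_h(z_h^k)+V_{h+1}^k(x_{h+1}^k)=Q_h^\pi(z_h^k)+\xi_h^k+\Gamma_{h+1}^k.
\]
If $z$ and $z_h^k$ share a cell, then $|Q_h^\pi(z_h^k)-Q_h^\pi(z)|\le2\epsilon_i$. Averaging over $\mathcal B$ and adding the bonus $3\epsilon_i$ gives \eqref{eq:block}.

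Finally, we use backward induction on $h$, starting from $\Gamma_{H+1}^k=0$. Suppose $\Gamma_{h+1}^k\ge0$ for all $k$. By \eqref{eq:block}, every updated entry at step $h$ dominates $Q_h^\pi$ on its cell, and so does the initial value $H$. Thus $Q_h^\pi\le Q_h^k\le H$ everywhere, and $V_h^k(x)\ge Q_h^k(x,\pi_h(x))\ge V_h^\pi(x)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:transfer}}\label{app:transfer}
\begin{proof}
Consider the blocks at step $h$ and scale $i$. At most $|\N_i|\ell_i\le m_i$ episodes lie in the first block of their cell, so they contribute at most $F(m_i)$ to the left side.

For any other episode $k$, let $\mathcal B(k)$ be the preceding block of its cell. By \eqref{eq:QV} and \eqref{eq:block},
\[
\Delta_h^k\le\frac1{\ell_i}\sum_{k'\in\mathcal B(k)}\Gamma_{h+1}^{k'}+6\epsilon_i.
\]
Multiply by $u_k$ and sum. The coefficient of $\Gamma_{h+1}^{k'}$ is $w_{k'}=\ell_i^{-1}\sum_{k:\,k'\in\mathcal B(k)}u_k$. Episode $k'$ lies in one block, and the next block of that cell has at most $\ell_i$ episodes, so $w_{k'}\le1$. Each $\mathcal B(k)$ has exactly $\ell_i$ episodes, so $\sum_{k'}w_{k'}\le\sum_ku_k$.
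\end{proof}

\subsection{Proof of Lemma~\ref{lem:F}}\label{app:F}
\begin{proof}
By \eqref{eq:adv}, $\Gamma_{h+1}^k\le\Delta_{h+1}^k+\sigma$. For any scale $j$ and any $m\ge0$, Lemma~\ref{lem:transfer} therefore gives
\[
F_h(m)\le F_{h+1}(m)+F(m_j)+(\sigma+6\epsilon_j)m.
\]
Since $F_{H+1}=0$, it follows that $F(m)\le HF(m_j)+H(\sigma+6\epsilon_j)m$.

Write $\kappa=2^s$ and $f_i=F(m_i)/m_i$, and use induction on $i$. If $i<s$, then $f_i\le H\le12H\kappa\epsilon_i$. Otherwise take $m=m_i$ and $j=i-s$, so that $\epsilon_j=\kappa\epsilon_i$ and $m_j=\kappa^{-(d+2)}m_i$. Since $H\kappa^{-(d+2)}\le1/(2\kappa)$,
\[
f_i\le\frac1{2\kappa}\big(2H\sigma+12H\kappa^2\epsilon_i\big)+H\sigma+6H\kappa\epsilon_i\le2H\sigma+12H\kappa\epsilon_i.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:walk}}\label{app:walk}
\begin{proof}
Let $B=2^t$, so that $R=B^t$. Write a round $j$ in base $B$ as $j_1\cdots j_t$, most significant digit first, and let $j_{<i}=j_1\cdots j_{i-1}$. For every digit string $s$ of length less than $t$, draw an independent uniform injection
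\[
\omega_s:\{0,\dots,B-1\}\to\{0,\dots,2B-1\}.
\]
We first define the walk on vectors in $\{0,\dots,2B-1\}^t$:
\[
g_j=\big(\omega_{j_{<i}}(j_i)\big)_{i=1}^t,\qquad
O_j=\prod_{i=1}^t\Big(\{0,\dots,2B-1\}\setminus\{\omega_{j_{<i}}(b):b<j_i\}\Big).
\]
We then identify a vector $(c_i)$ with the integer $B\sum_i2c_i(4B)^{t-i}$, which is less than $B(4B)^t=U$. If two vectors first differ in coordinate $i$, their integers differ by at least $B(4B)^{t-i}\ge B^{t-i+1}$. In particular, the identification is injective.

Property (i) holds because $|O_j|=\prod_i(2B-j_i)\in[R,2^tR]$.

For (ii), condition on $\omega_s$ for all $s$ that are not prefixes of $j$, and on $\omega_{j_{<i}}(b)$ for all $i$ and all $b<j_i$. These data determine $O_0,\dots,O_j$, because $j'\le j$ and $j'_{<i}=j_{<i}$ imply $j'_i\le j_i$. Under this conditioning, the coordinates of $g_j$ are independent and uniform on the factors of $O_j$.

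For (iii), let $i$ be the first digit in which $j'$ and $j$ differ. Then $j'_i<j_i$ and $j-j'<B^{t-i+1}$. The $i$-th coordinate of $g_{j'}$ is $\omega_{j_{<i}}(j'_i)$, which is excluded from the $i$-th factor of $O_j$. Every $g\in O_j$ thus first differs from $g_{j'}$ in coordinate $i$ or earlier, and $|g-g_{j'}|\ge B^{t-i+1}\ge j-j'+1$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:bandit}}\label{app:bandit}
\begin{proof}
Let $T_\alpha$ count the pulls of arm $\alpha$. Let $P_\alpha$ be the law of the play when $\alpha$ is special, and let $P_0$ be its law when all means equal $\lambda$. The divergence between the two Bernoulli laws is at most $\delta^2/((\lambda+\delta)(1-\lambda-\delta))\le8\delta^2$. By the chain rule, $\mathrm{KL}(P_0\|P_\alpha)\le8\delta^2\E_0T_\alpha$. Pinsker's inequality then gives
\[
\E_\alpha T_\alpha\le\E_0T_\alpha+2m\delta\sqrt{\E_0T_\alpha}.
\]
Average over $\alpha$, using concavity and $\sum_\alpha T_\alpha\le m$. The result is at most $m/n+2m\delta\sqrt{m/n}\le m/8$.
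\end{proof}

\subsection{Proof of Lemma~\ref{lem:realize}}\label{app:realize}
\begin{proof}
{\bf Completing a partial instance.} It suffices to specify the first $H_0\le3$ steps on finite sets $\cS_1,\dots,\cS_{H_0}$ of \emph{live} states, with the following properties. Transitions from live states lead to live states, rewards lie in $[-1,1]$, and $Q_h^\pi$ is $\Lambda$-Lipschitz on $\cS_h\times\cA$, with slack at most $U\delta$.

To see this, put $\theta=1/\max\{\Lambda,12\}$. A real Lipschitz function on a subset of a metric space extends to the whole space with the same constant \cite{m34}. After truncation, we obtain a $1$-Lipschitz extension $f_h:\cZ\to[-1/4,1/4]$ of $\theta Q_h^\pi$. At live states, replace each reward $r$ by $1/2+\theta r$. At any other state $x$ at step $h\le H_0$, move to a fixed live state $x^\circ$ of the next step and pay
\[
1/2+f_h(x,a)-\theta V_{h+1}^\pi(x^\circ)\in[0,1].
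\]
Here $V^\pi$ is the value in the partial instance. At such $x$, let $\pi$ maximize $f_h(x,\cdot)$. A Borel maximizer exists because $\cZ$ will be finite or a cube. All transitions from step $H_0$ onward go to one fixed state, with $V^\pi_{H_0+1}=0$ in the display above. All rewards after step $H_0$ equal $1/2$.

By backward induction, the Q function of $\pi$ in the completed MDP is $(H-h+1)/2+f_h$ for $h\le H_0$, and is constant at each later step. Thus $\pi$ is value-Lipschitz with slack at most $U\delta$. Episodes that start at live states see no other state during the first $H_0$ steps, and their regret is multiplied by $\theta$.

\medskip
{\bf Positions of the sites.} Let $J=\lfloor1/(4U\delta)\rfloor\ge2$. In both settings a site is a pair $y=(y_0,y_1)$ with $y_0\in\{0,\dots,J-1\}$. Define
\[
\psi(g,y)=\delta(g+2Uy_0)\in[0,1/2].
\]
Distinct pairs $(g,y_0)$ have positions at least $\delta$ apart. If $y_0\ne y_0'$, the positions are at least $U\delta$ apart, which exceeds the range of $v$. Consequently,
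\begin{equation}\label{eq:qlip}
|q(g,y,\alpha)-q(g',y',\alpha')|\le|\psi(g,y)-\psi(g',y')|+\delta.
\end{equation}

\medskip
{\bf Setting (a).} For $\nu>0$, let $\Xi_\nu$ be the set of binary strings of length $\lfloor\nu\log_2(1/\delta)\rfloor$. Two distinct strings whose longest common prefix has length $i$ are at distance $2^{-i/\nu}$. Let $\Xi_0$ be a single point. Then $\delta^{-\nu}/2\le|\Xi_\nu|\le\delta^{-\nu}$, and distinct points are at least $\delta$ apart. For each $\epsilon\le1$, prefixes partition $\Xi_\nu$ into at most $2\epsilon^{-\nu}$ sets of diameter at most $\epsilon$.

Take $y_1\in\Xi_{d-1}$ and $n=16$, so that $Yn\asymp\delta^{-d}/U$. The actions are the pairs $(g,\alpha)$. The states are all possible configurations $x=(j,O,\text{counters})$, together with \emph{outcome states} $(x,a,o)$, where $o\in\{0,1\}$. Give each state-action pair a type and a position in $[0,1]\times\Xi_{d-1}$ as follows, where $y^\circ$ is a fixed string.
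\begin{center}
\begin{tabular}{lll}
State, paired with action $(g,\alpha)$ & Type & Position\\\hline
configuration with $g$ open at site $y$ & $(\text{play},\alpha)$ & $(\psi(g,y),y_1)$\\
configuration of round $j$ with $g$ not open & pass & $(\delta j,y^\circ)$\\
outcome state with outcome $o$ & $(\text{pay},o)$ & $(\delta g,y^\circ)$
\end{tabular}
\end{center}
Pairs of different types are at distance $1$. For distinct pairs of the same type, the distance is the largest of $1/|\cZ|$ and the distances between their two coordinates. This defines a metric that does not depend on any hidden variable. There are $19$ types. Hence, for $\epsilon\ge1/|\cZ|$, there is an $\epsilon$-net of size at most $19\cdot(2/\epsilon)\cdot2\epsilon^{-(d-1)}=76\epsilon^{-d}$. For smaller $\epsilon$, the whole space has size at most $\epsilon^{-d}$.

We use $H_0=2$. The live states at step $1$ are the configurations with $O=O_j$, and those at step $2$ are their outcome states. Step $1$ pays nothing and moves from $(x,a)$ to $(x,a,o)$, with $o$ drawn as in the game. At step $2$, action $(g',\alpha')$ pays $o-\delta g'$.

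At step $1$, the policy $\pi$ chooses $g_j$ and the hidden arm of its current site. At step $2$ it chooses $g'=(\mu_j-q)(g,y,\alpha)/\delta$ if an open group was played, and $g'=0$ otherwise. By Claim~\ref{cl:q}, $g'$ is an integer in $[0,R+1]\subseteq[0,U]$. Therefore $Q_1^\pi$ equals $q$ on the play types and $\lambda_j$ on the pass type, while $Q_2^\pi=o-\delta g'$. Both functions are $2$-Lipschitz, by \eqref{eq:qlip} and the $\delta$-separation of distinct positions. The slack is at most $(R+1)\delta\le U\delta$.

The adversary presents the current configuration of the game. Then $V_1^\pi=\lambda_j+\delta\,\I[g_j\text{ is open}]$. The learner sees only what a player of the game sees, and earns at most $o$. This proves the lemma in setting (a).

\medskip
{\bf Setting (b).} Let $\mathbb G=\{0,\delta,\dots,1\}$. Take $y_1\in\mathbb G^{d_S-1}$, and let the arms be the points of $\mathbb G^{d_A}$. Again $Yn\asymp\delta^{-d}/U$. We first use only grid actions, with $H_0=3$. Each state has a label and a nominal position in $\mathbb G^{d_S}$, whose omitted coordinates are zero.
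\begin{center}
\begin{tabular}{lll}
Step & Label & Nominal position\\\hline
$1$ & configuration of round $j$, and a bit $b$ & $(\delta j,\ \delta(2e+b))$\\
$2$ & site state $(j,g,y)$ & $(\psi(g,y),\ y_1)$\\
$2$ & pass state $(j,g)$ & $(1-\delta g,\ \delta j)$\\
$3$ & previous state and action, and outcome $o$ & $(o)$
\end{tabular}
\end{center}
Here $e$ is the number of exhausted groups. Draw independent uniform bits $\zeta(j,e)$. A state at step $1$ is live if $O=O_j$ and
\begin{equation}\label{eq:pad}
b=\zeta(j,e)\oplus\I[g_j\text{ is open}].
\end{equation}
A site state is live if $g\in O_j$. All pass states are live, as are all successors of live states at step $2$.

Steps $1$ and $2$ pay nothing. At step $1$, an action with first coordinate $a^{(1)}$ selects the group $g=\min\{U,a^{(1)}/\delta\}$. It leads to the current site state of $g$ if $g$ is open, and to the pass state $(j,g)$ otherwise. At step $2$ the action is an arm. The outcome has mean $\mu_j$ at a site state and $\lambda_j$ at a pass state. Step $3$ pays $o-a^{(1)}$.

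At step $3$, the policy $\pi$ takes $a^{(1)}=\mu_j-q$ after a site state, and $a^{(1)}=\max\{0,\lambda_j-v(g)\}$ after a pass state. Both are grid values in $[0,(R+1)\delta]$. Hence $Q_2^\pi$ equals $q$ at site states and $\min\{v(g),\lambda_j\}$ at pass states. At a site state with $g=g_j$, the policy takes the hidden arm. At any other site state it takes an arm with $q=v(g)$. By Claim~\ref{cl:q}, an action at step $1$ that selects $g$ has value
\[
Q_1^\pi=\min\{v(g),\lambda_j\}+\delta\,\I[g=g_j\text{ and }g_j\text{ is open}].
\]
At step $1$ the policy selects $g_j$, so $V_1^\pi$ is the benchmark of the game. The slack is at most $(R+1)\delta$.

Each $Q_h^\pi$ depends only on the nominal position and the action; for $h=1$ this follows from \eqref{eq:pad}. Each is $3$-Lipschitz in these arguments. This follows from the formulas above, from \eqref{eq:qlip}, from the grid spacing, and from the gap of at least $3/8$ between site and pass positions.

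Now assign to all possible labels distinct points of $[0,1]^{d_S}$ within $\delta/4$ of their nominal positions, independently of the hidden variables. This at most doubles the Lipschitz constant. At steps $1$ and $2$, implement a general action by rounding its coordinates independently and without bias to adjacent grid values. The reward at step $3$ is already defined for all actions. The Q functions become multilinear interpolations in the action, so we may take $\Lambda=6+3d_A$, and the slack does not increase.

The adversary reads the selected group and arm from the state labels. It presents the current configuration together with the bit \eqref{eq:pad}. The set of open groups does not change while $(j,e)$ stays fixed, and each new pair $(j,e)$ uses a fresh bit $\zeta(j,e)$. Given the walk, the hidden arms and the past, each newly displayed bit is therefore uniform. A player of the game can simulate these bits, and the rounding, with its own coins. Since the learner earns at most $o$, the lemma follows.
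\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}(c)}\label{app:oblivious}
\begin{proof}
Let $\delta=(\sigma/K)^{1/(d+3)}$, $R=\lfloor\sigma/(8\delta)\rfloor$ and $\lambda_j=1/2-j\delta$. For large $C$, the two conditions on $\sigma$ give $\sigma^{d+1}\le\delta\le\sigma/128$. The arms are the points of the space $\Xi_d$ from Appendix~\ref{app:realize}. Group them by their prefixes of length $\lfloor d\log_2(1/\sigma)\rfloor$. The groups have equal sizes and are at distance at least $\sigma$ from each other. Their number is at least $\sigma^{-d}/2\ge4R$.

Before play begins, draw $z_0,\dots,z_{R-1}$ in order, with $z_j$ uniform among the arms outside the groups of $z_0,\dots,z_{j-1}$. These are the open arms of round $j$, and there are at least $|\Xi_d|/2\ge16$ of them. The round lasts $m=\lfloor|\Xi_d|/(2048\delta^2)\rfloor$ episodes. Its initial state consists of $j$ and the set of open arms. Arm $z$ has mean $\mu_j(z)=\lambda_j+\delta\,\I[z=z_j]$. We have $Rm\le K$ and $Rm\asymp K$. The remaining episodes start from an extra state with $j=R$, where no arm is open and all means equal $\lambda_R$.

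Given the earlier rounds, Lemma~\ref{lem:bandit} shows that round $j$ has expected regret at least $7\delta m/8$ against $z_j$. The total is $\Omega(\delta K)$, which is the claimed order.

Define $q=\mu_j$ on the group of $z_j$, and $q=\lambda_R$ on the remaining groups. This function is $1$-Lipschitz, since it varies by at most $\delta$ within a group and by at most $(R+1)\delta\le\sigma$ overall. On the open arms of round $j$ we have $q\le\mu_j$, with equality at $z_j$.

Now use the two-step construction of setting (a), with actions $(z,g')\in\Xi_d\times\{0,\dots,R+1\}$. There is one play type, with position $z\in\Xi_d$. The pass type has position $\delta j\in[0,1]$, and the two pay types have position $\delta g'\in[0,1]$. The nets have size at most $2\epsilon^{-d}+6/\epsilon\le76\epsilon^{-d}$. The policy $\pi$ plays $z_j$ at step $1$, and discards $\mu_j-q$ at step $2$ after any open arm. As before, its Q functions are $2$-Lipschitz on the live states and its slack is at most $(R+1)\delta\le\sigma$. Completing the instance as in Appendix~\ref{app:realize} and fixing a worst realization of $(z_j)$ finishes the proof.
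\end{proof}

\end{document}
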